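\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Probabilistic Representation\\
for Monotone Coupled Systems of Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elie and Kharroubi represented a viscosity solution of a coupled system of variational
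inequalities by the minimal solution of a constrained BSDE with jumps. We give a short proof
of their theorem, including the existence of the minimal solution and the relaxed terminal
condition. From the theory of BSDEs we use only the well-posedness of Lipschitz equations.
The coefficients are Lipschitz, the constraint is nonincreasing in the jump component, and
the constrained BSDE is assumed to have a solution with linear growth. The driver is
nondecreasing in the jump component: this corrects one of the original hypotheses, whose
printed form admits a counterexample.
\end{abstract}

\noindent\textbf{MSC Classification:} 60H10, 60H30, 35K85, 49L25.

\section{Introduction}

Since Pardoux and Peng (1992), backward stochastic differential equations (BSDEs) have served
as Feynman--Kac formulas for nonlinear parabolic equations. Pardoux et al.\ (1997) reached
systems with one diffusion operator per line by letting the regime jump at random. Constraints
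on the BSDE lead to variational inequalities, see Peng and Xu (2007) for the Brownian case and
Kharroubi et al.\ (2010) for constraints on the jumps. Elie and Kharroubi (2010) brought the
two devices together. The resulting randomization of the regime is used in numerical methods
for optimal switching, see Labart and Morlais (2026).

The object of this note is the representation theorem of Elie and Kharroubi (2010,
Section~3.2). It concerns the following system, indexed by $i\in\Ic:=\{1,\dots,m\}$, for
$v=(v_i)_{i\in\Ic}$:
\begin{align}
\big[-\partial_tv_i-\Lc^iv_i-f(i,\cdot,v,\sigma_i^\top D_xv_i)\big]
\wedge\min_{j\in\Ic}h(i,j,\cdot,v_i,v_j,\sigma_i^\top D_xv_i)&=0
\quad\text{on }[0,T)\times\R^d,\label{VI}\\
\big[v_i-g(i,\cdot)\big]
\wedge\min_{j\in\Ic}h(i,j,\cdot,v_i,v_j,\sigma_i^\top D_xv_i)&=0
\quad\text{on }\{T^-\}\times\R^d.\label{VIT}
\end{align}
Here $\sigma_i=\sigma(i,\cdot)$ and
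$\Lc^i=b(i,\cdot)\cdot D_x+\frac12\mathrm{tr}(\sigma_i\sigma_i^\top D^2_x)$.
The probabilistic side is driven by a Brownian motion $W$ and a Poisson measure $\mu$ on
$\R_+\times\Ic$. To $e=(t,i,x)$ one associates the forward process
\begin{equation}\label{SDE}
I_s=i+\int_t^s\!\!\int_\Ic(j-I_{r-})\,\mu(dr,dj),\qquad
X_s=x+\int_t^sb(I_r,X_r)\,dr+\int_t^s\sigma(I_r,X_r)\,dW_r,
\end{equation}
and the backward equation on $[t,T]$, with $K$ nondecreasing,
\begin{equation}\label{BSDE}
\begin{split}
Y_s=g(I_T,X_T)&+\int_s^Tf(I_r,X_r,Y_r+U_r,Z_r)\,dr+K_T-K_s\\
&-\int_s^TZ_r\cdot dW_r-\int_s^T\!\!\int_\Ic U_r(j)\,\mu(dr,dj),
\end{split}
\end{equation}
subject to
\begin{equation}\label{cons}
h(I_{s-},j,X_s,Y_{s-},Y_{s-}+U_s(j),Z_s)\ge0,\qquad j\in\Ic,\quad ds\otimes d\Pb\text{-a.e.}
\end{equation}
The theorem says that the initial value $v_i(t,x):=Y_t$ of the minimal solution of
\eqref{BSDE}--\eqref{cons} is a viscosity solution of \eqref{VI}--\eqref{VIT}. We prove it as
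Theorem~\ref{main}, for Lipschitz data with $h$ nonincreasing and $f$ nondecreasing in $U$,
when \eqref{BSDE}--\eqref{cons} has some solution with linear growth. As in the original, no
convexity, ellipticity or PDE comparison principle is required, and $v$ may be discontinuous.
Our hypotheses are stronger than the printed ones on one point: the latter allow $f$ to
decrease slowly in $U$. The statement is false in that generality, see Remark~\ref{sign}.

The original proof is the only one of the full statement that we know. It draws on the
comparison theorem of Royer (2006), on the extension to jumps of the monotonic limit theorem
of Peng (1999) by Elie and Kharroubi (2014), on the Feynman--Kac formula of Pardoux et al.\
(1997) for the penalized system, and on the limiting argument of Kharroubi et al.\ (2010). A
separate argument is then needed at maturity. We use none of these results. The savings come
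from three places.
\begin{itemize}
\item \emph{The limit theorem is replaced by one inequality.} The jump integral is a finite sum
which converges pathwise, and we subtract it. It\^o's formula for a primitive of $\arctan$
then bounds the $\Lb^1$ distance between two Brownian integrands by the $\Lb^2$ distance
between the processes, see \eqref{interp}. The analysis of the jumps of $K$, which is the
delicate part of Peng's proof, is not needed.
\item \emph{One computation links the BSDEs to the PDE.} It takes place before the first jump of
$\mu$ and uses no auxiliary BSDE or change of measure. It shows both that the penalized values
are subsolutions of \eqref{VI} and that $v$ is a supersolution.
\item \emph{The terminal condition needs no further probability.} Elie and Kharroubi (2010),
like Kharroubi et al.\ (2010), rely on minimality over stochastic intervals, and they test it
against a competing solution built from a modified test function. Here the subsolution
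property at $T$ comes from the same paragraph as the interior one.
\end{itemize}

Several ingredients are borrowed. The penalization and the argument for the right continuity
of its limit are those of Peng (1999). Inequality \eqref{interp} is a stochastic form of the
truncation argument of Boccardo and Murat (1992); Barlow and Protter (1990) have a related
result for uniformly convergent semimartingales. Convex combinations are applied to minimal
supersolutions by Drapeau et al.\ (2013), and the exponential change of variable is familiar
from Kobylanski (2000). Peng and Xu (2007) already derive the supersolution property from the
minimal solution, and the interior subsolution property from the vanishing of the penalty.
Suprema of subsolutions and barriers in time are classical, see Crandall et al.\ (1992).

Section~2 constructs the minimal solution, and Sections~3.1 and~3.2 prove the theorem.
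Section~3.3 is a complement, not used elsewhere. It treats by the usual method the uniqueness
result that Elie and Kharroubi state without proof, where a second hypothesis has to be
corrected.

\paragraph{Notation.}
The Brownian motion $W$ is $d$-dimensional. The measure $\mu$ is independent of $W$, with
intensity $\lambda(dj)dt$ and $\lambda_j:=\lambda(\{j\})\in(0,\infty)$. Their augmented
filtration is $(\Gc_s)$, and $E:=[0,T]\times\Ic\times\R^d$. Processes are defined on $[t,T]$,
and their dependence on $e\in E$ is not displayed. We write $\Sc^2$ for the c\`adl\`ag adapted
processes with $\Eb\sup_s|Y_s|^2<\infty$, and $\Lb^1$, $\Lb^2$ for the Lebesgue spaces of
predictable processes under $ds\otimes d\Pb$. The process $U$ takes values in $\R^m$, and
$Y+U:=(Y+U(j))_{j\in\Ic}$. Vectors are ordered componentwise. Neighborhoods and local extrema
are relative to $[0,T]\times\R^d$. The constant $C$ may change from line to line.

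\section{Constrained forward backward SDEs with jumps}

In this section we recall, with proofs, two classical properties of the penalized equations.
We then pass to the limit.

\subsection{Assumptions and penalization}

A \emph{solution} of \eqref{BSDE}--\eqref{cons} is a quadruple
$(Y,Z,U,K)\in\Sc^2\times\Lb^2\times\Lb^2\times\Sc^2$ satisfying these relations, with $K$
nondecreasing and $K_t=0$. It is \emph{minimal} if $Y\le Y'$ for every solution
$(Y',Z',U',K')$. This property determines $Y$.

\medskip
\noindent\textbf{(H0)}
\begin{enumerate}[(i)]
\setlength\itemsep{0pt}
\item For fixed $i,j\in\Ic$, the functions $b,\sigma,g,f,h$ are Lipschitz with constant $L$.
\item The function $h(i,j,x,y,\cdot,z)$ is nonincreasing on $\R$.
\item The function $f(i,x,\cdot,z)$ is nondecreasing on $\R^m$.
\end{enumerate}

\noindent\textbf{(H1)} There is a constant $C$ such that, for every $e=(t,i,x)\in E$, some
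solution $(\tilde Y,\tilde Z,\tilde U,\tilde K)$ of \eqref{BSDE}--\eqref{cons} satisfies
$\tilde Y_t\le C(1+|x|)$.

\medskip
We use the usual moment and stability estimates for \eqref{SDE}, and the following result of
Tang and Li (1994) and Barles et al.\ (1997, Section~2).
\begin{quote}
Let $\xi\in L^2(\Gc_T)$, and let $G(s,y,z,u)$ be progressive and uniformly Lipschitz in
$(y,z,u)$, with $G(\cdot,0)$ square integrable. The equation
$dY=-G(s,Y,Z,U)ds+Z\cdot dW+\int_\Ic U(j)\mu(ds,dj)$, $Y_T=\xi$, has a unique solution in
$\Sc^2\times\Lb^2\times\Lb^2$. Its distance to the solution with data $(\xi',G')$ is at most
$C\|\xi-\xi'\|_{L^2}+C\|(G-G')(\cdot,Y,Z,U)\|_{L^2}$, where $C$ depends only on $T$, $\lambda$
and the Lipschitz constants.
\end{quote}
These papers use the compensated measure, which only adds a linear term to $G$.

Let $F(i,x,y,w,z)$, with $w\in\R^m$, be Lipschitz. An \emph{$F$-supersolution} is a quadruple
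in the above class which satisfies \eqref{BSDE} with $F(I_r,X_r,Y_r,Y_r+U_r,Z_r)$ in place of
$f$, no constraint being imposed. The \emph{$F$-solution} is the one with $K=0$.

\begin{Lemma}\label{comp}
Assume \textup{(H0)(i)}, and let $F$ be Lipschitz and nondecreasing in $w$. Then the
$F$-solution $(Y,Z,U)$ and any $F$-supersolution $(Y',Z',U',K')$ satisfy $Y\le Y'$.
\end{Lemma}

\begin{proof}
Put $D=Y-Y'$, $q=Z-Z'$, $\Delta_r(j)=D_{r-}+U_r(j)-U'_r(j)$ and $\psi(y)=(y^+)^2$. Write $F_r$
and $F'_r$ for the driver along the two solutions. Apply the It\^o--Meyer formula to
$\psi(D)$. As $\psi$ is nondecreasing, both the continuous part and the jumps of $K'$ can only
increase $\psi(D)$. Since $D_T=0$,
\[
\Eb\psi(D_s)+\Eb\int_s^T\Big[\mathbf 1_{D_r>0}|q_r|^2
+\sum_j\lambda_j\big(\psi(\Delta_r(j))-\psi(D_r)\big)\Big]dr
\le\Eb\int_s^T2D_r^+(F_r-F'_r)\,dr.
\]
Monotonicity gives $F_r-F'_r\le C(|D_r|+|q_r|+\sum_j\Delta_r(j)^+)$ a.e. By Young's
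inequality, the last integrand is at most
$C\psi(D_r)+\mathbf 1_{D_r>0}|q_r|^2+\sum_j\lambda_j\psi(\Delta_r(j))$. Hence
$\Eb\psi(D_s)\le C\int_s^T\Eb\psi(D_r)dr$, and Gronwall's lemma gives $D\le0$.
\end{proof}

For $n\in\N$, the penalized driver
\[
f^n(i,x,y,w,z):=f(i,x,w,z)+n\sum_{j\in\Ic}\lambda_j\,h(i,j,x,y,w_j,z)^-
\]
is Lipschitz and nondecreasing in $w$ under (H0). Let $(Y^n,Z^n,U^n)$ be the $f^n$-solution,
and set $v^n_i(t,x):=Y^n_t$.

\begin{Lemma}\label{markov}
Under \textup{(H0)}, each $v^n$ is a deterministic continuous function with linear growth,
$v^n_i(T,\cdot)=g(i,\cdot)$, and, for a suitable version of $U^n$,
\begin{equation}\label{rep}
Y^n_s=v^n_{I_s}(s,X_s),\qquad U^n_s(j)=v^n_j(s,X_s)-v^n_{I_{s-}}(s,X_s),\qquad t\le s\le T.
\end{equation}
\end{Lemma}

\begin{proof}
In this proof $C$ may depend on $n$. The equations can be solved in the filtration generated
by the increments of $W$ and $\mu$ after $t$, so $Y^n_t$ is deterministic. Now start them at
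time $s$ from a $\Gc_s$-measurable pair $(\iota,\xi)$ with $\xi\in L^2$. By the quoted
estimates, the solution has norm at most $C(1+\|\xi\|_{L^2})$ and is a Lipschitz function of
$\xi\in L^2$. In particular $v^n$ has linear growth and is Lipschitz in $x$. By uniqueness,
the value of this solution at time $s$ is $v^n_\iota(s,\xi)$ when $\xi$ takes finitely many
values, and hence for all $\xi$ by density. The choice $(\iota,\xi)=(I_s,X_s)$ gives the first
identity almost surely, for each $s$.

Taking expectations in the BSDE between $t$ and $s$, we obtain
\[
\big|v^n_i(t,x)-\Eb\,v^n_{I_s}(s,X_s)\big|\le C(1+|x|)\sqrt{s-t}.
\]
The same bound holds for $\Eb|X_s-x|$, and $\Pb(I_s\ne i)\le C(s-t)$. It therefore holds for
$|v^n_i(t,x)-v^n_i(s,x)|$. Thus $v^n$ is continuous, and by right continuity the first
identity holds for all $s$ at once. Comparing jumps, we see that the second identity holds at
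every atom $(s,j)$ of $\mu$. Its two sides are predictable, so they agree a.e.\ for the
compensator $\lambda(dj)\,ds\,d\Pb$.
\end{proof}

\subsection{Construction of the minimal solution}

The $f^{n+1}$-solution is an $f^n$-supersolution, because $f^{n+1}\ge f^n$. So is every
solution of \eqref{BSDE}--\eqref{cons}, because the penalty vanishes along it.
Lemma~\ref{comp} and (H1) then give $v^0_i\le v^n_i\le v^{n+1}_i\le C(1+|x|)$. We may thus set
\begin{equation}\label{defv}
v:=\sup_nv^n,\qquad\text{with}\quad|v^n|+|v|\le C(1+|x|)\ \text{ uniformly in }n.
\end{equation}
As a supremum of continuous functions, $v$ is lower semicontinuous.

\begin{Theorem}\label{exist}
Assume \textup{(H0)--(H1)}. For every $e=(t,i,x)\in E$, there is a minimal solution
$(Y,Z,U,K)$ of \eqref{BSDE}--\eqref{cons} with $K$ predictable and
\begin{equation}\label{repv}
Y_s=v_{I_s}(s,X_s),\qquad U_s(j)=v_j(s,X_s)-v_{I_{s-}}(s,X_s),\qquad t\le s\le T.
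\end{equation}
In particular $v_i(t,x)=Y_t$.
\end{Theorem}

\begin{proof}
Define $Y$ and $U$ by \eqref{repv}. They are the pointwise limits of $Y^n$ and $U^n$. Let
$a^n$ and $\ell^n$ denote $f^n$ and $f$ evaluated along $(I,X,Y^n,Z^n,U^n)$, and put
\[
K^n_s:=\int_t^s(a^n_r-\ell^n_r)\,dr,\qquad
R^n_s:=Y^n_s-\int_t^s\!\!\int_\Ic U^n_r(j)\,\mu(dr,dj).
\]
Then $K^n$ is nondecreasing and $dR^n=-a^n\,ds+Z^n\cdot dW$, that is,
\begin{equation}\label{Kn}
K^n_s=R^n_t-R^n_s-\int_t^s\ell^n_r\,dr+\int_t^sZ^n_r\cdot dW_r.
\end{equation}
The integral against $\mu$ is a finite sum, so $R^n$ converges pointwise to the process $R$
built in the same way from $(Y,U)$. The variable
$S:=(1+\sup_s|X_s|)(1+\mu((t,T]\times\Ic))$ is square integrable, and \eqref{defv} gives
$|Y^n|+|U^n|+|R^n|\le CS$ and $|\ell^n|\le C(S+|Z^n|)$. Here and below $C$ does not depend
on $n$.

\smallskip
\noindent\textbf{Step 1. Bounds.} By \eqref{Kn}, the $L^2$ norm of $K^n_T$ is at most
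$C(1+\|Z^n\|_{\Lb^2})$. The same is then true of $\int_t^T|a^n_s|ds$. It\^o's formula yields
\[
\|Z^n\|^2_{\Lb^2}=\Eb\Big[|R^n_T|^2-|R^n_t|^2+2\int_t^TR^n_sa^n_s\,ds\Big]
\le C(1+\|Z^n\|_{\Lb^2}).
\]
Therefore $\|Z^n\|_{\Lb^2}$, $\Eb K^n_T$ and $\Eb\int_t^T|a^n_s|ds$ are bounded.

\smallskip
\noindent\textbf{Step 2. Convergence of $Z^n$.} Let $D=R^n-R^k$ and $\delta>0$. Take $\psi$
with $\psi'(y)=\arctan(y/\delta)$, so that $|\psi'|\le\pi/2$ and
$1/\psi''(y)=\delta+y^2/\delta$. By It\^o's formula and Step~1,
\[
\Eb\int_t^T\psi''(D_s)|Z^n_s-Z^k_s|^2ds
\le\pi\,\Eb\Big[|D_T-D_t|+\int_t^T|a^n_s-a^k_s|\,ds\Big]\le C,
\]
uniformly in $n$, $k$ and $\delta$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{interp}
\|Z^n-Z^k\|^2_{\Lb^1}\le C\,\Eb\int_t^T\frac{ds}{\psi''(D_s)}
\le C\Big(\delta T+\frac1\delta\|R^n-R^k\|^2_{\Lb^2}\Big).
\end{equation}
By dominated convergence, $(R^n)$ is Cauchy in $\Lb^2$. As $\delta$ is arbitrary, $Z^n$
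converges in $\Lb^1$ to some $Z$. By Step~1, $Z\in\Lb^2$ and $Z^n\to Z$ weakly in $\Lb^2$.
Since $f$ and $h$ are Lipschitz, $\ell^n\to\ell:=f(I,X,Y+U,Z)$ in $\Lb^1$, and
\begin{equation}\label{conslim}
\Eb\int_t^T\sum_j\lambda_j\,h(I_s,j,X_s,Y_s,Y_s+U_s(j),Z_s)^-ds
=\lim_{n\to\infty}\frac{\Eb K^n_T}{n}=0.
\end{equation}

\smallskip
\noindent\textbf{Step 3. The process $K$.} Define $K$ by \eqref{Kn} with $(R,\ell,Z)$ in place
of $(R^n,\ell^n,Z^n)$. Then \eqref{BSDE} holds. By Mazur's lemma, there are convex
combinations of $Z^n,Z^{n+1},\dots$ which converge to $Z$ in $\Lb^2$. By \eqref{Kn} and Doob's
inequality, a subsequence of the same combinations of $K^n,K^{n+1},\dots$ converges to $K$ at
all times, almost surely. Hence $K$ is nondecreasing and predictable.

As $Y+K$ is c\`adl\`ag, $Y$ has one-sided limits and $Y_{s+}\le Y_s$. On the other hand
$Y_{s+}\ge Y^n_{s+}=Y^n_s$ for every $n$. So $Y$ and $K$ are c\`adl\`ag, and they belong to
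$\Sc^2$ by the bounds above. Now \eqref{conslim} is \eqref{cons}, and $(Y,Z,U,K)$ is a
solution. Any other solution dominates every $Y^n$ by Lemma~\ref{comp}, and hence
dominates $Y$.
\end{proof}

\begin{Remark}\label{sign}
In place of (H0)(iii), Elie and Kharroubi (2010) bound the increment of $f$ between $y+u'$ and
$y+u$ by $\sum_j(u_j-u'_j)\gamma_j\lambda_j$, with bounded weights $\gamma_j\ge C_2$ and
$C_2>-1$. This is the condition of Royer (2006), which is meant for equations written with the
compensated measure. Compensating $\mu$ in \eqref{BSDE} turns $\gamma_j$ into $\gamma_j-1$, so
the threshold for $C_2$ should be $0$. Our (H0)(iii) holds whenever $C_2\ge0$, and the rest of
(H0)--(H1) follows from their assumptions.

With $C_2>-1$ alone, the representation fails. Take $m=\lambda_1=1$, $b=\sigma=g=0$, $h=1$ and
$f(w)=-\frac12\min(w^+,1)$. Then $C_2=-\frac12$ is admissible, and the zero solution gives
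(H1). Another solution is
\[
Y_s=-\tfrac12(T-s),\qquad Z=0,\qquad U=1+T,\qquad K_s=(1+T)\,\mu((t,s]\times\Ic).
\]
It is minimal, by Lemma~\ref{comp} with $F=-\frac12\le f$. But $v=-\frac12(T-t)$ satisfies
$-\partial_tv-f(v)=-\frac12$, in contradiction with \eqref{VI}. Asking for a minimal solution
with predictable $K$ cannot restore the statement, since the minimal $Y$ is unique.
\end{Remark}

\section{Connection with coupled systems of variational inequalities}

We now relate $v$ to \eqref{VI}--\eqref{VIT}. Given $i\in\Ic$ and a function $\varphi$ of class
$C^{1,2}$, set, for $p=(t,x)$ and $y\in\R^m$,
\begin{align*}
A^n_\varphi(p,y)&:=-(\partial_t+\Lc^i)\varphi(p)
-f^n\big(i,x,y_i,y,\sigma_i^\top D_x\varphi(p)\big),\qquad A_\varphi:=A^0_\varphi,\\
H_\varphi(p,y)&:=\min_{j\in\Ic}h\big(i,j,x,y_i,y_j,\sigma_i^\top D_x\varphi(p)\big).
\end{align*}
Adding a constant to $\varphi$ does not change these functions. By the definition of $f^n$,
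\begin{equation}\label{pen}
A^n_\varphi=A_\varphi\ \text{ where }H_\varphi\ge0,\qquad
A^n_\varphi\to-\infty\ \text{ where }H_\varphi<0.
\end{equation}
Each $G\in\{A^n_\varphi,H_\varphi\}$ is continuous, and nonincreasing in $y_j$ for $j\ne i$.
So, if $p_k\to p$, $(y^k)$ is bounded and $y^k_i\to y_i$, then
\begin{equation}\label{mono}
\begin{aligned}
\limsup_ky^k\le y\quad&\Longrightarrow\quad\liminf_kG(p_k,y^k)\ge G(p,y),\\
\liminf_ky^k\ge y\quad&\Longrightarrow\quad\limsup_kG(p_k,y^k)\le G(p,y).
\end{aligned}
\end{equation}

\subsection{Viscosity inequalities before maturity}

\begin{Proposition}\label{touch}
Assume \textup{(H0)--(H1)}. Let $i\in\Ic$, let $p=(t,x)$ with $t<T$, and let $\varphi$ be of
class $C^{1,2}$ near $p$.
\begin{enumerate}[(a)]
\setlength\itemsep{0pt}
\item If $v_i-\varphi$ has a local minimum at $p$, then
$(A_\varphi\wedge H_\varphi)(p,v(p))\ge0$.
\item If $v^n_i-\varphi$ has a local maximum at $p$, then
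$(A_\varphi\wedge H_\varphi)(p,v^n(p))\le0$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Start from $e=(t,i,x)$. In case (a), let $n$ be arbitrary, $u=v$ and $\eta=1$, and take the
minimal solution. In case (b), let $u=v^n$ and $\eta=-1$, and take the $f^n$-solution, with
$K=0$. In both cases we have an $f^n$-supersolution $(Y,Z,U,K)$. Before the first jump time
$\tau>t$ of $\mu$, \eqref{rep} and \eqref{repv} give
\[
I_s=i,\qquad Y_s=u_i(s,X_s),\qquad Y_s+U_s=u(s,X_s).
\]
Put $B_s:=\eta A^n_\varphi\big((s,X_s),u(s,X_s)\big)$. By \eqref{pen}, it suffices to prove
that $B_t\ge0$.

Suppose that $B_t=-2\eps<0$. We may assume that $\varphi(p)=u_i(p)$, so that
$\eta(u_i-\varphi)\ge0$ on a compact neighborhood $Q\subset[0,T)\times\R^d$ of $p$ on which
$\varphi$ is $C^{1,2}$. Almost surely, $\limsup_{s\downarrow t}B_s\le-2\eps$. In case (b) this
is the continuity of $v^n$. In case (a) it follows from \eqref{mono}, because $Y$ is right
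continuous and $v$ is lower semicontinuous. Hence the stopping time
\[
\theta:=\tau\wedge\inf\{s\ge t:\ (s,X_s)\notin Q\ \text{ or }\ B_s>-\eps\}
\]
satisfies $\theta>t$ a.s. For $s\in[t,\theta)$, It\^o's formula gives
\[
0\le\eta(u_i-\varphi)(s,X_s)+K_s=\int_t^sa_r\,dr+\int_t^sq_r\cdot dW_r=:D_s,
\]
where $q_r=\eta\big(Z_r-\sigma_i^\top D_x\varphi(r,X_r)\big)$ and, with $N>0$ a Lipschitz
constant of $f^n$,
\[
a_r=-\eta\big[(\partial_t+\Lc^i)\varphi(r,X_r)+f^n(i,X_r,Y_r,Y_r+U_r,Z_r)\big]
\le B_r+N|q_r|\le-\eps+N|q_r|.
\]
By continuity, $D\ge0$ on $[t,\theta]$. For $\kappa=N^2/\eps$ we have
$a_r-\frac\kappa2|q_r|^2\le-\frac\eps2$, and therefore
\[
0\le\Eb\big[1-e^{-\kappa D_\theta}\big]
=\kappa\,\Eb\int_t^\theta e^{-\kappa D_r}\Big(a_r-\frac\kappa2|q_r|^2\Big)dr<0.
\]
This contradiction ends the proof.
\end{proof}

\subsection{Viscosity property of the minimal solution}

For a locally bounded $u$ and $p\in[0,T]\times\R^d$, let $u_*(p)$ and $u^*(p)$ be the
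componentwise lower and upper limits of $u(t',x')$ as $(t',x')\to p$ with $t'<T$. On
$[0,T)\times\R^d$ they are the usual semicontinuous envelopes.

\begin{Definition}
A locally bounded, lower (resp.\ upper) semicontinuous function $u:[0,T]\times\R^d\to\R^m$ is
a viscosity supersolution (resp.\ subsolution) of \eqref{VI}--\eqref{VIT} if the following
holds. Whenever $i\in\Ic$, $\varphi\in C^{1,2}$ and $u_i-\varphi$ has a local minimum (resp.\
maximum) at $p=(t,x)$, the number
\[
(A_\varphi\wedge H_\varphi)(p,u(p))\ \text{ if }t<T,\qquad
\big(u_i(p)-g(i,x)\big)\wedge H_\varphi(p,u(p))\ \text{ if }t=T
\]
is nonnegative (resp.\ nonpositive). A locally bounded function $u$ is a viscosity solution if
$u_*$ is a supersolution and $u^*$ is a subsolution.
\end{Definition}

Elie and Kharroubi use global extrema. The two definitions agree, as one sees by modifying
$\varphi$ away from $p$.

\begin{Theorem}\label{main}
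Under \textup{(H0)--(H1)}, the initial value $v$ of the minimal solution of
\eqref{BSDE}--\eqref{cons} is a (possibly discontinuous) viscosity solution of
\eqref{VI}--\eqref{VIT}.
\end{Theorem}

\begin{proof}
By \eqref{defv}, $v$ is locally bounded. It dominates the continuous function $v^0$, so
\begin{equation}\label{geg}
v_*(T,\cdot)\ge g=v(T,\cdot).
\end{equation}
In particular $v^n\le v\le v^*$ on all of $[0,T]\times\R^d$.

\smallskip
\noindent(i) \emph{Supersolution property.} Before $T$ we have $v_*=v$, and
Proposition~\ref{touch}(a) applies. Let $(v_*)_i-\varphi$ have a local minimum at $p=(T,x)$.
After subtracting a constant and $|\cdot-p|^4$ from $\varphi$, we have
$(v_*)_i-\varphi\ge|\cdot-p|^4$ on a compact neighborhood $Q$ of $p$, with equality at $p$.
For $k\ge1$, the lower semicontinuous function
\[
(t',x')\longmapsto(v_i-\varphi)(t',x')+\frac1{k(T-t')}
\]
attains its minimum over $Q\cap\{t'<T\}$ at some $p_k$. These minima decrease to the infimum
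of $v_i-\varphi$ over the same set, which is $0$. Hence $p_k\to p$ and
$v_i(p_k)\to(v_*)_i(p)$. The added term does not depend on $x'$, so
Proposition~\ref{touch}(a) gives $H_\varphi(p_k,v(p_k))\ge0$ for large $k$. By \eqref{mono},
$H_\varphi(p,v_*(p))\ge0$. Together with \eqref{geg}, this is the required inequality.

\smallskip
\noindent(ii) \emph{Subsolution property.} Let $v^*_i-\varphi$ have a local maximum at
$p=(t,x)$, with $t\le T$, and suppose that the required inequality fails. Then we may assume
\begin{equation}\label{fail}
(A_\varphi\wedge H_\varphi)(p,v^*(p))>0.
\end{equation}
Indeed, if $t=T$, we add $M(T-t')$ to $\varphi(t',x')$ with $M$ large. This preserves the
maximum and $H_\varphi$, and it adds $M$ to $A_\varphi$. As in (i), we may also assume that
$v^*_i-\varphi\le-|\cdot-p|^4$ on a compact neighborhood $Q$ of $p$, with equality at $p$.

Let $p_n=(t_n,x_n)$ maximize $v^n_i-\varphi$ over $Q$. The maxima increase to
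$\sup_Q(v_i-\varphi)=0$, so $p_n\to p$ and $v^n_i(p_n)\to v^*_i(p)$. Moreover $t_n<T$ for
large $n$. This is clear if $t<T$. If $t=T$, it holds because $v^*_i(p)>g(i,x)$ whereas
$v^n_i(T,\cdot)=g(i,\cdot)$. Proposition~\ref{touch}(b) now gives
$(A_\varphi\wedge H_\varphi)(p_n,v^n(p_n))\le0$ for large $n$. Since
$\limsup_nv^n(p_n)\le v^*(p)$, this contradicts \eqref{mono} and \eqref{fail}.
\end{proof}

\begin{Remark}
The proofs of Theorems~\ref{exist} and~\ref{main} are unchanged if $f$, like $f^n$, has a
separate Lipschitz argument $Y_s$, replaced by $v_i$ in \eqref{VI}. No monotonicity in this
argument is needed. This covers discounting. It also covers the other way of repairing the
hypothesis in Remark~\ref{sign}, which is to keep $C_2>-1$ and compensate $\mu$ in
\eqref{BSDE}. The term $\sum_j\lambda_j(v_j-v_i)$ is then added to $f$ in \eqref{VI}.
\end{Remark}

\subsection{A complement on uniqueness}

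We finish with the comparison principle. The method, a convex perturbation followed by a
doubling of variables, is the one of Bouchard (2009) and Kharroubi et al.\ (2010), to which
Elie and Kharroubi refer.

\medskip
\noindent\textbf{(H2)}
\begin{enumerate}[(i)]
\setlength\itemsep{0pt}
\item The function $f(i,x,\cdot,\cdot)$ is convex.
\item The function $h(i,j,x,\cdot,\cdot,\cdot)$ is concave, and
$c\mapsto h(i,j,x,y+c,y'+c,z)$ is nondecreasing.
\item There are $\rho>0$ and nonnegative functions $\Lambda_i\in C^2(\R^d)$ such that, for all
$i$, $\Lambda_i\ge g(i,\cdot)$, $\Lambda_i(x)/(1+|x|)\to\infty$ as $|x|\to\infty$, and
\[
\Lc^i\Lambda_i+f(i,\cdot,\Lambda,\sigma_i^\top D_x\Lambda_i)\le\rho\Lambda_i,\qquad
\chi_i:=\min_{j\in\Ic}h(i,j,\cdot,\Lambda_i,\Lambda_j,\sigma_i^\top D_x\Lambda_i)>0.
\]
\end{enumerate}

\begin{Remark}
In place of the monotonicity in (ii), Elie and Kharroubi (2010) ask that $h$ decrease in
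$y_i$. This does not give uniqueness. Take $m=d=1$, $b=g=0$, $\sigma(x)=x$, $f(w)=w-1$ and
$h=1-y_i+z$. All their assumptions hold, with $\Lambda(x)=x^2$ and $\rho=2$. Yet both $1$ and
$1-e^{T-t}$ solve \eqref{VI}--\eqref{VIT}. Condition (ii) holds for the switching constraints
$h=y_i-y_j-c_{i,j}$.
\end{Remark}

\begin{Theorem}
Assume \textup{(H0)} and \textup{(H2)}. If $u$ is a subsolution and $\bar u$ a supersolution
of \eqref{VI}--\eqref{VIT}, both with linear growth, then $u\le\bar u$. If \textup{(H1)} also
holds, then on $[0,T)\times\R^d$ the function $v$ is continuous and is the only viscosity
solution with linear growth.
\end{Theorem}

\begin{proof}
The second statement follows from the first, applied to envelopes, and from
Theorem~\ref{main}.

\smallskip
\noindent\textbf{Step 1. Perturbation.} Adding one positive constant to all the $\Lambda_i$
preserves (H2)(iii), with a larger $\rho$. So we may assume $\Lambda\ge2\bar u$. Fix
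$\beta\in(0,1)$, and set $\alpha(t)=\beta e^{-2\rho t}$ and
$w=(1-\alpha)\bar u+\alpha\Lambda$. If $\varphi$ touches $w_i$ from below at $p=(t,x)$, then
$(\varphi-\alpha\Lambda_i)/(1-\alpha)$ touches $\bar u_i$ from below there. By (H2), we get
at $(p,w(p))$
\begin{equation}\label{strict}
\begin{gathered}
H_\varphi\ge\alpha\chi_i>0,\qquad w_i\ge g(i,\cdot)\ \text{ if }t=T,\\
A_\varphi\ge\alpha\big[2\rho(\Lambda_i-\bar u_i)-\rho\Lambda_i\big]\ge0\ \text{ if }t<T.
\end{gathered}
\end{equation}
It suffices to prove $u\le w$ and to let $\beta\to0$.

\smallskip
\noindent\textbf{Step 2. Doubling.} Suppose otherwise, and fix $\kappa>L\sqrt m$. Since $w$
grows superlinearly, $e^{\kappa t}(u_i-w_i)(t,x)$ has a maximum $M>0$ over $E$, at some $i$
and $p_0=(t_0,x_0)$. Put $c=Me^{-\kappa t_0}$. For $p=(t,x)$ and $p'=(t',x')$, let
\[
\Phi(p,p'):=Me^{-\kappa t}+|p-p_0|^4+\frac{|p-p'|^2}{2\eps}
+\mathbf 1_{t_0=T}\,\frac{2T-t-t'}{\eps^2}.
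\]
Let $(p_\eps,p'_\eps)$ maximize $u_i(p)-w_i(p')-\Phi(p,p')$ over a fixed compact neighborhood
of $(p_0,p_0)$. The maximum is nonnegative, so $p_\eps-p'_\eps\to0$ as $\eps\to0$.
Semicontinuity and the definition of $M$ then force the last three terms of $\Phi$ to tend
to $0$. Hence $p_\eps,p'_\eps\to p_0$, and
\begin{equation}\label{gap}
u_i(p_\eps)=w_i(p'_\eps)+c+o(1),\qquad u_j(p_\eps)\le w_j(p'_\eps)+c+o(1),\quad j\in\Ic.
\end{equation}
We test $u_i$ at $p_\eps$ with $\varphi=\Phi(\cdot,p'_\eps)$, and $w_i$ at $p'_\eps$ with
$\varphi'=-\Phi(p_\eps,\cdot)$. The vectors $z_\eps=\sigma_i^\top D_x\varphi(p_\eps)$ and
$z'_\eps=\sigma_i^\top D_x\varphi'(p'_\eps)$ differ by at most
$C|p_\eps-p'_\eps|^2/\eps+o(1)=o(1)$. By \eqref{gap}, (H0), (H2)(ii) and \eqref{strict},
\begin{equation}\label{Hpos}
H_\varphi(p_\eps,u(p_\eps))\ge H_{\varphi'}(p'_\eps,w(p'_\eps))-o(1)>0
\qquad\text{for small }\eps.
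\end{equation}

\smallskip
\noindent\textbf{Step 3. The case $t_0=T$.} At the two test points,
$A_\varphi=\eps^{-2}+O(\eps^{-1})>0$ and $A_{\varphi'}=-\eps^{-2}+O(\eps^{-1})<0$. By
\eqref{strict}, $t'_\eps=T$ and $w_i(p'_\eps)\ge g(i,x'_\eps)$. Then
$u_i(p_\eps)>g(i,x_\eps)$ for small $\eps$, by \eqref{gap}. With \eqref{Hpos}, this
contradicts the subsolution property, whether $t_\eps<T$ or $t_\eps=T$.

\smallskip
\noindent\textbf{Step 4. The case $t_0<T$.} We apply Theorem~3.2 of Crandall et al.\ (1992) in
the variables $p,p'$. It provides symmetric matrices $\Gamma,\Gamma'$ with
$\Gamma\xi\cdot\xi-\Gamma'\xi'\cdot\xi'\le3|\xi-\xi'|^2/\eps$ for all $\xi,\xi'\in\R^{1+d}$.
Paired with the gradient $(p_\eps-p'_\eps)/\eps$, they belong respectively to the closed
superjet of $u_i-Me^{-\kappa t}-|\cdot-p_0|^4$ at $p_\eps$ and to the closed subjet of $w_i$
at $p'_\eps$. The viscosity inequalities extend to closed jets by the monotonicity used in
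\eqref{mono}. In view of \eqref{Hpos} and \eqref{strict}, they read $A\le0$ for $u$ and
$A\ge0$ for $w$. Subtracting them and using \eqref{gap}, we find
\[
\kappa c\le C\frac{|p_\eps-p'_\eps|^2}{\eps}
+f(i,x_\eps,u(p_\eps),z_\eps)-f(i,x'_\eps,w(p'_\eps),z'_\eps)+o(1)\le L\sqrt m\,c+o(1).
\]
This contradicts the choice of $\kappa$.
\end{proof}

\end{document}
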